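\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Sharp Regret Analysis for Continuous Dueling Bandit\\ without a Cost Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous dueling bandit, a learner chooses two points of a convex body in $\R^d$ and observes which one wins a noisy comparison. When the comparisons come from a smooth, strongly convex cost, Kumagai (2017) proved a regret bound of $O(d\sqrt{CT\log T})$, where $C$ depends on the body, the cost and the link function. Under the same assumptions, we obtain $58\,d\sqrt T+O(\log T)$, in which the instance affects only the logarithmic term. Our algorithm also attains $O(\sqrt T)$ regret for a class of smooth preferences that have cycles and therefore admit no cost function. When the best action is interior or is a regular boundary point, we determine the locally minimax regret including its constant. It is $\frac12d_*\sqrt T$, where $d_*$ is the nuclear norm of a normalized Jacobian of the preferences. For cost-based preferences, $d_*$ is the number of directions that the constraints leave free.
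\end{abstract}

\section{Introduction}

A person who tunes a system can usually say which of two settings is better, even when unable to score either one. The {\it dueling bandit} of \citet{YJ} models learning from such answers, and it charges the learner for every inferior setting that it presents.

On a continuous action space, the usual model generates the answers from a hidden cost function and a link function. For a twice continuously differentiable, strongly convex cost, the main theorem of \citet{Kum} bounds the regret by $4d\sqrt{CT\log T}$ plus a constant. The number $C$ is at least the parameter of a self-concordant barrier, which is of order $d$ for a cube or a simplex. It also grows with the condition number of the cost and with the inverse of the smallest slope of the link.

We show that neither $C$ nor $\log T$ belongs in the leading term, whatever the action space and wherever the best action lies. We also remove the cost function, which forces preferences to be transitive. In the larger model, cycles near the best action increase the regret, and in the regular case we compute the increase exactly.

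\subsection{Problem Setup}

Let $\cA\subset\R^d$ be compact and convex with non-empty interior. We write $P(a\succ b)=1-P(b\succ a)$ for the probability that $a$ beats $b$. The {\it margin} and the {\it loss} are
\[
p(a,b):=2P(b\succ a)-1=-p(b,a),\qquad \cL(a):=\sup_{b\in\cA}p(a,b)\ge0 .
\]
In round $t$ the learner chooses $a_t,a_t'\in\cA$. It observes $Y_t=1$ if $a_t'$ wins and $Y_t=-1$ otherwise. Given the past and the chosen pair, $Y_t$ has mean $p(a_t,a_t')$. The learner knows $\cA$ and the horizon $T$.

We use the regret of \citet{Kum}, which is defined through $P^*(a):=\inf_bP(a\succ b)=(1-\cL(a))/2$. Under our assumptions some action has zero loss, so that
\begin{equation}\label{eq:regret}
Reg_T:=\sup_{a\in\cA}\E\sum_{t=1}^T\big(2P^*(a)-P^*(a_t)-P^*(a_t')\big)=\E\sum_{t=1}^T\frac{\cL(a_t)+\cL(a_t')}2 .
\end{equation}
Each round contributes a number in $[0,1]$.

\subsection{Modeling Assumption}

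Norms are Euclidean or operator norms, and $\B(x,r)$ is a closed ball. The subscripts in $\nabla_1$, $\nabla_{11}$ and $\nabla_{12}$ refer to the two arguments of $p$.

\begin{ass}\label{a1}
The margin $p$ is twice continuously differentiable on $\cA\times\cA$.
\end{ass}

Let $\beta$ bound the norms of the gradient and the Hessian of $p$, and let $\omega$ be the modulus of continuity of the Hessian. Compactness gives $\omega(t)\to0$ as $t\to0$. We set
\[
V(a):=\nabla_1p(a,a),\qquad H(a):=\nabla_{11}p(a,a),\qquad S(a):=\nabla_{12}p(a,a).
\]
The matrix $H$ is symmetric, $S$ is skew-symmetric, and $J:=H+S$ is the Jacobian of $V$.

\begin{ass}\label{a2}
There is $\alpha>0$ such that $H(a)\succeq\alpha I$ for all $a\in\cA$.
\end{ass}

\begin{ass}\label{a3}
There is a winner $a^*\in\cA$ such that $p(a,a^*)\ge\frac\alpha2\|a-a^*\|^2$ for all $a\in\cA$.
\end{ass}

We measure the strength of cycles near the winner by
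\[
\Lambda:=\big\|H(a^*)^{-1/2}J(a^*)H(a^*)^{-1/2}\big\|\ge1 .
\]

We call an instance {\it cost-based} if $P(a\succ b)=\sigma(f(b)-f(a))$, where $f$ is $C^2$ and strongly convex, and $\sigma:\R\to[0,1]$ is $C^2$, satisfies $\sigma(-x)=1-\sigma(x)$, and has a positive derivative at every difference of values of $f$. This includes every instance allowed by \citet{Kum}. Such an instance has $V=2\sigma'(0)\nabla f$. It therefore satisfies Assumptions \ref{a1}--\ref{a3} for some $\alpha$, with $a^*=\arg\min f$, $S=0$ and $\Lambda=1$.

For an example without a cost function, take the unit ball, a small $\epsilon>0$, a skew-symmetric $S\ne0$, and
\begin{equation}\label{eq:example}
p(a,b)=\epsilon\big(\tfrac12\|a\|^2-\tfrac12\|b\|^2+a^\top Sb\big).
\end{equation}
The assumptions hold with $a^*=0$. In a plane that $S$ rotates, three equally spaced points on a circle around $0$ beat one another cyclically.

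For the exact constant only, we need a condition on the position of $a^*$. It is the identifiability condition of constrained optimization \citep{Wr,DL}. Let $\cN(a):=\{v:\ip v{b-a}\le0\text{ for all }b\in\cA\}$. Since $a^*$ minimizes $p(\cdot,a^*)$, we have $-V(a^*)\in\cN(a^*)$.

\begin{df}[Regularity]\label{df:reg}
The winner is regular of dimension $k$ if there is a $k$-dimensional embedded $C^2$ manifold $\cM\subset\cA$, without boundary and containing $a^*$, with the following property. If $a\in\cA$, $v\in\cN(a)$, and $(a,v)$ is close enough to $(a^*,-V(a^*))$, then $a\in\cM$.
\end{df}

An interior winner is regular with $k=d$. If $\cA$ has a $C^2$ boundary and $V(a^*)\neq0$, the winner is regular with $k=d-1$. If $\cA$ is a polytope and $-V(a^*)$ is in the relative interior of $\cN(a^*)$, the winner is regular and $k$ is the dimension of the smallest face containing it.

For a regular winner, let $\gamma$ be a bi-Lipschitz $C^2$ parametrization of $\cM$ near $a^*=\gamma(0)$. By Assumption \ref{a3}, $p(\gamma(\cdot),a^*)$ has zero gradient and a positive definite Hessian at $0$. After a linear change of parameters,
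\begin{equation}\label{eq:normal}
p(\gamma(x),\gamma(y))=\tfrac12\|x\|^2-\tfrac12\|y\|^2+x^\top S_0y+o(\|x\|^2+\|y\|^2)
\end{equation}
with $S_0$ skew-symmetric. Put $A:=I+S_0$. After a rotation, $A^\top A=AA^\top=\mathrm{diag}(\lambda_1^2,\dots,\lambda_k^2)$ with $\lambda_i\ge1$. We always normalize $\gamma$ in this way, and we define the {\it effective dimension}
\[
d_*:=\lambda_1+\dots+\lambda_k .
\]
A cost-based instance has $d_*=k$. The example \eqref{eq:example} has $d_*=\sum_i\sqrt{1+s_i^2}$, where the $s_i$ are the singular values of $S$.

\subsection{Related Work and Our Contributions}

{\bf Dueling bandit problem:}
\citet{YJ} obtained $O(T^{3/4})$ regret on a continuous space, and \citet{Kum}, the closest earlier work, obtained $O(\sqrt{T\log T})$. \citet{Lu} proved the latter rate for adversarially changing smooth, strongly convex costs, using a barrier and a known slope of the link. \citet{SKM} studied the query complexity under more general links. All of these results assume a cost function. Intransitive preferences over finitely many actions were treated by \citet{Dud}.

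{\bf Optimization with noisy function values:}
For smooth, strongly convex functions, \citet{HL} proved a barrier-dependent $O(\sqrt{T\log T})$ bound, and \citet{Sh} proved a lower bound of order $d\sqrt T$. \citet{Ito} obtained $\tilde O(d\sqrt T)$ for an interior optimum. \citet{APT} obtained a leading term of order $d\sqrt T$ when queries may leave the action space. These upper bounds depend on the curvature parameters. For general convex losses, \citet{Bak} proved $\tilde O(d^{3/2}\sqrt T)$, and \citet{RH} proved a lower bound of order $d^{4/3}\sqrt T$. The hard instances of that lower bound change with $T$, so it does not conflict with our theorem.

{\bf Learning in games:}
Under Assumption \ref{a2}, the field $V$ is strongly monotone. Bandit learning in strongly monotone games was studied by \citet{BLM} and \citet{Ba}, who bound the distance of the iterates to the equilibrium. Splitting a game Jacobian into symmetric and skew-symmetric parts is a standard device; see \citet{Bal}.

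{\bf Sources of the techniques:}
Our first stage is projected finite-difference descent. Estimating a Hessian before the main sampling stage appears in \citet{Yu}. Model errors proportional to the suboptimality gap were studied by \citet{LYW}, and \citet{LTWW} analyzed the phased elimination of \citet{LSW} under such errors. Confidence levels that depend on the scale, as in \citet{AB} and \citet{AO}, remove the logarithm. The benefit of concentrating exploration at the start was shown for approximate regret models in control by \citet{CHB} and \citet{WPCH}. Our lower bound uses the van Trees inequality \citep{GL}, as \citet{KZ} do for pricing, together with linear tilts of a constrained problem, as in \citet{DR}.

{\bf Our contributions:}
\begin{itemize}
\item For every instance covered by \citet{Kum}, we prove a regret bound of $58\,d\sqrt T+O(\log T)$. No condition is placed on the boundary or on the location of the minimizer.
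\item Without a cost function, we prove the bound $58\Lambda^2d\sqrt T+O(\log T)$ on every convex body.
\item For a regular winner, the same algorithm has a leading constant arbitrarily close to $d_*/2$. For a cost-based instance this is $k/2$, independently of the link and of the Hessian.
\item We prove a matching lower bound in every neighborhood of a regular instance, and also at generic fixed instances in that neighborhood.
\end{itemize}

\section{Algorithm and Main Result}

\subsection{Two-Stage Algorithm}

The algorithm has two tuning parameters $\rho,\delta\in(0,1]$ and stops when $T$ rounds have been used. Stage 1 learns the second-order part of $p$ near the winner. Stage 2 then has only a $d$-dimensional linear term left to learn.

{\bf The model.}
Fix a ball $\B(a_\circ,r_\circ)\subset\cA$. For $x\in\cA$ and $t\in(0,1]$, put $x^{[t]}:=x+t(a_\circ-x)$, so that $\B(x^{[t]},tr_\circ)\subset\cA$. To estimate $V(x)$, take $t=\rho^4$ and play each pair $(x^{[t]}+tr_\circ e_i,\,x^{[t]}-tr_\circ e_i)$, $i\le d$, for $n:=\lceil6\rho^{-16}\log T\rceil$ rounds. Let $G(x)$ be the vector of the $d$ average outcomes divided by $2tr_\circ$.

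Stage 1 of Algorithm \ref{alg} uses $G$ to produce $\hat a$, $\hat\theta$ and $\hat J$. Let $\hat H$ and $\hat S$ be the symmetric and skew-symmetric parts of $\hat J$. When $\hat H\succ0$, we set
\begin{gather*}
\hat\Lambda:=\|\hat H^{-1/2}\hat J\hat H^{-1/2}\|,\qquad \kappa:=2\hat\Lambda/\delta,\qquad M:=2^{12}d\kappa^5,\qquad \eta:=1/M,\\
\cU:=\cA\cap\B(\hat a,\rho),\qquad \Theta:=\B(\hat\theta,\rho^3).
\end{gather*}
Each $\theta\in\R^d$ defines a model field, margin and loss:
\[
V_\theta(a):=\theta+\hat J(a-\hat a),\qquad m_\theta(a,b):=\ip{V_\theta(\tfrac{a+b}2)}{a-b},\qquad \cL_\theta(a):=\max_{b\in\cA}m_\theta(a,b).
\]
The algorithm looks for coordinates in which all the plausible models have a simple form.

\begin{df}[Chart]\label{df:chart}
A chart consists of an integer $0\le k\le d$, a map $\Gamma$ from $\B(0,4\rho^2)\subset\R^k$ to $\cU$, and a matrix $Q$ with columns $o_i/\mu_i$, where $o_1,\dots,o_k$ is an orthonormal basis of $\R^k$ and $\mu_i\in[1,2\hat\Lambda]$. For every $\theta\in\Theta$ there must be $z_\theta\in\B(0,\rho^2)$ such that, with $q(z):=\frac12\|z-z_\theta\|^2$, all $z,z'\in\B(0,4\rho^2)$ satisfy
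\begin{align}
\left|m_\theta(\Gamma(z),\Gamma(z'))-\ip{\tfrac{z+z'}2-z_\theta}{Q(z-z')}\right|&\le\eta\,(q(z)+q(z')),\label{eq:c1}\\
\cL_\theta(\Gamma(z))&\le(1+\eta)\,q(z).\label{eq:c2}
\end{align}
The price of the chart is $\mu:=\sum_i\mu_i$.
\end{df}

\begin{algorithm}[t]
\caption{Two-Stage Dueling}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} action space $\cA$, horizon $T$, tuning parameters $\rho,\delta$
\STATE {\bf Stage 1:} Starting from $a_\circ$, apply $x\leftarrow\mathrm{Proj}_{\cA}(x-\rho G(x))$ for $\lceil\rho^{-2}\rceil$ steps. Call the result $\hat a$.
\STATE Set $\hat\theta=G(\hat a)$ and $\hat Je_i=\big(G(\hat a^{[\rho]}+\rho r_\circ e_i)-G(\hat a^{[\rho]})\big)/(\rho r_\circ)$ for $i\le d$.
\STATE {\bf Stage 2:}
\IF{$\hat H$ is not positive definite}
\STATE Play $(\hat a,\hat a)$ in all remaining rounds.
\ELSIF{a chart exists}
\STATE Choose a chart whose price is at most $1+\delta$ times the infimum, and run {\sc Center}.
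\ELSE
\STATE Run {\sc Eliminate}.
\ENDIF
\end{algorithmic}
\end{algorithm}

{\bf The routine {\sc Center}.}
If $k=0$, play $(\Gamma(0),\Gamma(0))$ throughout. Otherwise define radii and budgets by
\[
r_j^2:=4^{j-1}M/\sqrt T\quad(j\ge1),\qquad B_1:=\sqrt T/2,\qquad B_j:=\delta2^{-j}\sqrt T\quad(j\ge2).
\]
Let $\ell$ be the smallest index with $r_\ell\ge\rho^2$, and put $c_\ell:=0$. For $j=\ell,\dots,1$, run the following phase.
\begin{enumerate}
\item For each $i\le k$, play $(\Gamma(c_j+r_je_i),\Gamma(c_j-r_je_i))$ for $n_{ji}:=\lceil\mu_iB_j/r_j^2\rceil$ rounds. Let $\bar Y_i$ be the average outcome.
\item Let $c_{j-1}$ be the projection of $c_j-\frac1{2r_j}\sum_i\mu_i\bar Y_io_i$ onto $\B(c_j,r_j)$.
\end{enumerate}
Then play $(\Gamma(c_0),\Gamma(c_0))$ until the end.

{\bf The routine {\sc Eliminate}.}
We use the theorem of \citet{KW} in the following form, in which the number of atoms comes from Carath\'eodory's theorem. Every non-empty compact $Z\subset\R^d$ carries a probability measure $\pi$, called a design, with at most $2d^2$ atoms, such that $\Sigma:=\int zz^\top d\pi$ has range $\mathrm{span}\,Z$ and $z^\top\Sigma^+z\le d$ on $Z$.

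Put $\varepsilon_j:=2^j\cdot14d/\sqrt T$ and $N_j:=200d^2j/\varepsilon_j^2$. Let $\ell$ be the largest index with $\varepsilon_\ell\le1$, and put $\cE_\ell:=\cU$. For $j=\ell,\dots,1$, run the following phase.
\begin{enumerate}
\item Take a design $\pi$ for $\cE_j-\cE_j$. For each atom $z$, play a pair $(a,b)\in\cE_j^2$ with $a-b=z$ for $\lceil N_j\pi(z)\rceil$ rounds.
\item Let $\theta_j$ minimize $\sum_t(Y_t-m_\theta(a_t,a_t'))^2$, summed over this phase.
\item Put $\cE_{j-1}:=\{a\in\cE_j:m_{\theta_j}(a,b)\le\varepsilon_j/4\text{ for all }b\in\cE_j\}$. If this set is empty, put $\cE_{j-1}:=\cE_j$.
\end{enumerate}
Then play any pair from $\cE_0$ until the end.

We add two remarks. First, the search for a chart involves only $\cA$ and the output of Stage 1, so it uses no comparisons. We make no claim about the running time of Stage 2. Second, the algorithm is deterministic and has finitely many possible histories, so its arbitrary choices raise no measurability issue.

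\subsection{Main Result: Regret Bound}

Let $R$ be the diameter of $\cA$.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. There is a number $K_0$, given by a fixed polynomial in $d,R,1/r_\circ,\beta,1/\alpha,1/\delta$, such that Algorithm \ref{alg} has the following guarantees whenever $\rho+\omega(\rho)\le1/K_0$.
\begin{enumerate}
\item[(a)] For every $T\ge2$,
\[
Reg_T\le58\,\Lambda^2d\sqrt T+15\,d\rho^{-18}\log T .
\]
\item[(b)] If the winner is regular, there is $\rho_1>0$, independent of $T$, such that for $\rho\le\rho_1$ and every $T\ge2$,
\[
Reg_T\le(1+7\delta)\frac{d_*}2\sqrt T+15\,d\rho^{-18}\log T .
\]
\end{enumerate}
More generally, let $\cP$ be a set of margins that is compact in $C^2$, and whose members satisfy the assumptions with a common $\alpha$ and have regular winners with $d_*\le\bar d$. Then (b) holds throughout $\cP$ with a single $\rho_1$ and with $\bar d$ in place of $d_*$.
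\end{thm}

Cost-based instances have $\Lambda=1$ and $d_*=k\le d$. The choice $\rho=1/\log T$ needs no information about $p$. With this choice, both bounds hold for all large $T$ and the additive term is $15d\log^{19}T$.

The improvement concerns the leading term. The coefficient of the additive term is large and depends on $\omega$, so the bound of \citet{Kum} can be smaller at short horizons. In (a), this coefficient can be taken polynomial in the parameters when the Hessian of $p$ is H\"older continuous with a fixed exponent.

\section{Regret Analysis}\label{sec:analysis}

This section derives Theorem \ref{thm:main} from five lemmas, which are proved in the appendix.

The letter $K$ denotes a quantity bounded by a fixed polynomial in the parameters listed in the theorem, and it may change from line to line. We put $\epsilon_\rho:=\rho+\omega(\rho)$. We choose $K_0$ last, so that the finitely many requirements of the form $K\epsilon_\rho\le1$ are met. Since $\cA$ is convex, $\omega$ is subadditive, and hence $\omega(K\rho)\le(K+1)\omega(\rho)$.

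Stage 1 takes $T_1=dn(\lceil\rho^{-2}\rceil+d+2)$ rounds, and
\[
\rho^{-18}\le T_1\le14\,d\rho^{-18}\log T .
\]
The theorem is immediate if $T\le T_1$, so we assume $T>T_1$. In particular, $T^{-1/2}\le\rho^9$.

\subsection{Reduction to a Quadratic Model}

Define $\theta^*$ by $V_{\theta^*}(a^*)=V(a^*)$.

\begin{lem}\label{lem:stage1}
There is an event $\Omega$, determined by Stage 1 and of probability at least $1-1/T$, on which
\[
\|\hat a-a^*\|+\|\hat\theta-\theta^*\|\le K\rho^4,\qquad \|\hat J-J(a^*)\|\le K\epsilon_\rho .
\]
On this event $a^*\in\cU$, $\theta^*\in\Theta$, $\hat H\succeq\frac\alpha2I$ and $|\hat\Lambda-\Lambda|\le1/200$.
\end{lem}

On $\Omega$ we have $M\le K$, because $\Lambda\le2\beta/\alpha$. Hence $r_1<\rho^2$ and $\varepsilon_1\le1$.

Put $\Delta(a):=m_{\theta^*}(a,a^*)$. The next lemma shows that the error of the model is a small multiple of $\Delta$. The error thus shrinks as the actions improve, and $\hat J$ never has to be refined.

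\begin{lem}\label{lem:relative}
On $\Omega$, all $a,b\in\cU$ satisfy $0\le\Delta(a)\le\frac12$ and
\begin{gather}
|p(a,b)-m_{\theta^*}(a,b)|\le\eta\,(\Delta(a)+\Delta(b)),\label{eq:rel1}\\
\cL(a)\le(1+\eta)\cL_{\theta^*}(a),\qquad \Delta(a)\le\cL_{\theta^*}(a)\le\hat\Lambda^2\Delta(a).\label{eq:rel2}
\end{gather}
\end{lem}

\subsection{Regret Bound without a Chart}

\begin{lem}\label{lem:elim}
Given any outcome of Stage 1 in $\Omega$, the expected regret of {\sc Eliminate} is at most $58\Lambda^2d\sqrt T$.
\end{lem}

\subsection{Regret Bound with a Chart}

The constant $1/2$ comes from the last phase of {\sc Center}. To leading order, $n$ comparisons at radius $r$ in direction $i$ cost $nr^2/2$, and the remaining estimation error costs $T\mu_i^2/(8nr^2)$. The smallest value of the sum is $\mu_i\sqrt T/2$.

\begin{lem}\label{lem:center}
Given any outcome of Stage 1 in $\Omega$, the expected regret of {\sc Center} with a chart of price $\mu$ is at most $(1+3\delta)\frac\mu2\sqrt T+1$.
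\end{lem}

\begin{lem}\label{lem:exist}
Let $\cP$ and $\bar d$ be as in Theorem \ref{thm:main}. There is $\rho_1>0$ such that, for all $p\in\cP$ and $\rho\le\rho_1$, a chart of price at most $\bar d$ exists on $\Omega$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Stage 1 costs at most $T_1$, and the complement of $\Omega$ adds at most $1$ to the expected regret. Moreover, $T_1+2\le15d\rho^{-18}\log T$.

Every chart has price at most $2\hat\Lambda d$. By Lemmas \ref{lem:elim} and \ref{lem:center}, on $\Omega$ the expected cost of Stage 2 is at most
\[
\max\{58\Lambda^2d\sqrt T,\ 4\hat\Lambda d\sqrt T+1\}=58\Lambda^2d\sqrt T .
\]
This proves (a). For $p\in\cP$ and $\rho\le\rho_1$, Lemma \ref{lem:exist} shows that on $\Omega$ the algorithm runs {\sc Center} with $\mu\le(1+\delta)\bar d$. Since $(1+\delta)(1+3\delta)\le1+7\delta$, Lemma \ref{lem:center} gives the uniform statement. Part (b) is the case $\cP=\{p\}$.
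\end{proof}

\section{Convergence Rate in Convex Optimization}

For a cost-based instance, we may also measure the regret in units of the cost:
\[
Reg_T^{FO}:=\E\sum_{t=1}^T\big(f(a_t)+f(a_t')-2f(a^*)\big).
\]
The conversion in \citet{Kum} divides by the smallest slope of the link. Since Stage 2 stays near $a^*$, only the slope at the origin matters here.

\begin{thm}\label{thm:opt}
For a cost-based instance and every sufficiently small fixed $\rho$, Algorithm \ref{alg} and its average action $\bar a_T:=\frac1{2T}\sum_t(a_t+a_t')$ satisfy
\[
Reg_T^{FO}\le\frac{60\,d\sqrt T}{\sigma'(0)}+O(\log T),\qquad
\E f(\bar a_T)-f(a^*)\le\frac{30\,d}{\sigma'(0)\sqrt T}+O\Big(\frac{\log T}T\Big).
\]
The implied constants depend on the instance and on $\rho$.
\end{thm}

\begin{proof}
Stage 1 and the complement of $\Omega$ contribute $O(\log T)$, since $f$ is bounded. Every other action $a$ is within $2\rho$ of $a^*$. For small $\rho$, it satisfies
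\[
\tfrac12\cL(a)=\sigma(f(a)-f(a^*))-\tfrac12\ge\tfrac{58}{60}\,\sigma'(0)\,(f(a)-f(a^*)).
\]
Theorem \ref{thm:main}(a) now gives the first bound, and Jensen's inequality gives the second.
\end{proof}

\section{Lower Bound}

We now show that $d_*/2$ cannot be improved, even by a learner who knows the instance up to an arbitrarily small smooth perturbation. Throughout this section, Assumptions \ref{a1}--\ref{a3} hold, the winner is regular, and $|p|<1$. The last condition is automatic for cost-based instances, because $\sigma$ cannot equal $0$ or $1$ where its derivative is positive.

Let $\cG_\tau$ be the set of $C^3$ functions on $\R^d$ whose partial derivatives of orders $0$ to $3$ are bounded by $\tau$. We write $p=\psi\circ\Phi$ and define
\[
p^g(a,b):=\psi\big(\Phi(a,b)+g(a)-g(b)\big),\qquad g\in\cG_\tau .
\]
In general we take $\psi(z)=z$ and $\Phi=p$. For a cost-based instance we take $\psi(z)=2\sigma(z/(2\sigma'(0)))-1$ and $\Phi(a,b)=2\sigma'(0)(f(a)-f(b))$, so that $g$ changes the cost and leaves the link fixed. In both cases $\psi'(0)=1$, and $g\mapsto p^g$ is continuous in $C^2$.

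\begin{lem}\label{lem:stable}
Every margin $\tilde p$ close enough to $p$ in $C^2$ satisfies Assumptions \ref{a1}--\ref{a3} with $\alpha/2$. Its winner is regular with the same manifold, and $d_*(\tilde p)\to d_*(p)$ as $\tilde p\to p$.
\end{lem}

From now on, $\tau>0$ is small enough that $|p^g|<1$ and Lemma \ref{lem:stable} applies on the closure of $\{p^g:g\in\cG_\tau\}$.

A learner may explore outside $\cM$. The next lemma extends one side of \eqref{eq:normal} to such actions. Let $E:=D\gamma(0)$, and let $W$ be a left inverse of $E$.

\begin{lem}\label{lem:off}
Put $u:=W(a-a^*)$. As $a\to a^*$ in $\cA$ and $y\to0$ in $\R^k$,
\[
p(a,\gamma(y))\ge\tfrac12\|u\|^2-\tfrac12\|y\|^2+u^\top S_0y-o(\|u\|^2+\|y\|^2).
\]
\end{lem}

Let $\mathfrak R_T(\tau):=\inf\sup_{g\in\cG_\tau}Reg_T(p^g)$, where the infimum is over all algorithms, including randomized ones.

\begin{thm}\label{thm:lower}
We have $\displaystyle\liminf_{T\to\infty}\mathfrak R_T(\tau)/\sqrt T\ge d_*/2$.
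\end{thm}

\begin{proof}
We may assume $k\ge1$. Fix $\Xi>0$, and put $h:=\Xi T^{-1/4}$ and $s:=1/\log T$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ on $\B(0,\frac12)$ and equal to $0$ outside $\B(0,1)$. For $v\in[-h,h]^k$, set
\[
w(a):=\chi\big((a-a^*)/s\big)\,W(a-a^*),\qquad g_v:=-\ip vw .
\]
The $C^3$ norm of $g_v$ is $O(h/s^2)$, so $g_v\in\cG_\tau$ for large $T$. Write $p_v$ for $p^{g_v}$ and $\cL^v$ for its loss. Then
\begin{equation}\label{eq:score}
\nabla_vp_v(a,b)=-\psi'\big(\Phi(a,b)+g_v(a)-g_v(b)\big)\,(w(a)-w(b)).
\end{equation}
All estimates below are for $T\to\infty$ and are uniform in $v$ and in the actions.

{\it Step 1: the loss of one action.} We claim that
\begin{equation}\label{eq:lossbound}
\cL^v(a)\ge\big(\tfrac12-o(1)\big)\|Aw(a)-v\|^2-o(h^2).
\end{equation}
Suppose first that $\|a-a^*\|\le s^2$. Then $w(a)=u:=W(a-a^*)$. Take $y:=v-S_0u$, for which $w(\gamma(y))=y+o(\|y\|)$. Lemma \ref{lem:off} and \eqref{eq:score} give
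\begin{align*}
p_v(a,\gamma(y))&\ge\tfrac12\|u\|^2-\tfrac12\|y\|^2+u^\top S_0y-\ip v{u-y}-o(\|u\|^2+\|v\|^2)\\
&=\tfrac12\|Au-v\|^2-o(\|u\|^2+\|v\|^2).
\end{align*}
Since $\|u\|\le\|Au\|\le\|Au-v\|+\|v\|$, this implies \eqref{eq:lossbound}.

Suppose next that $\|a-a^*\|>s^2$. Then $\cL(a)\ge\alpha s^4/2$, so $h=o(\cL(a))$. We also have $\frac12\|Aw(a)\|^2\le(1+o(1))\cL(a)$. For $\|a-a^*\|\le s$ this follows from Lemma \ref{lem:off} with $y=-S_0u$, and otherwise $w(a)=0$. Passing from $0$ to $v$ changes both $\cL^v(a)$ and $\|Aw(a)-v\|^2$ by $O(h)$. Hence \eqref{eq:lossbound} holds again.

{\it Step 2: the regret of one comparison.} For a pair $(a,b)$, put $\bar w:=(w(a)+w(b))/2$ and $D:=w(a)-w(b)$. By \eqref{eq:score}, the Fisher information of the outcome about $v_i$ is $\iota D_i^2$, where $\iota:=(\psi')^2/(1-p_v^2)$ is bounded. We claim that
\begin{equation}\label{eq:split}
\frac{\cL^v(a)+\cL^v(b)}2\ge(1-o(1))\Big(\frac12\|A\bar w-v\|^2+\frac18\sum_{i=1}^k\lambda_i^2\,\iota D_i^2\Big)-o(h^2).
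\end{equation}
If both actions are within $\sqrt s$ of $a^*$, then $\iota=1+o(1)$. The claim then follows from \eqref{eq:lossbound}, the parallelogram law and $\|AD\|^2=\sum_i\lambda_i^2D_i^2$. Otherwise the left side is at least $\alpha s/4-O(h)$, while the expression in large parentheses is $O(s^2)$.

{\it Step 3: averaging over $v$.} Draw the coordinates $v_i$ independently with density $h^{-1}\cos^2(\pi v_i/(2h))$ on $[-h,h]$. This density has Fisher information $\pi^2/h^2$. Fix an algorithm, and put
\[
X_i:=\frac{\pi^2}{h^2}+\E\sum_{t=1}^T\iota_tD_{t,i}^2 .
\]
Every bounded function $\hat v_i$ of the outcomes and the random seed satisfies the van Trees inequality $\E(\hat v_i-v_i)^2\ge1/X_i$. To check it in this adaptive setting, condition on the seed and let $U_i$ be the $v_i$-derivative of the logarithm of the joint density of $(v,Y_1,\dots,Y_T)$. Integration by parts gives $\E[(\hat v_i-v_i)U_i]=1$. The variable $U_i$ is the score of the prior plus one martingale difference per round, so $\E U_i^2=X_i$ after averaging over the seed. The Cauchy--Schwarz inequality gives the claim.

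We apply this with $\hat v=A\bar w_t$ for each $t$ and sum \eqref{eq:split}. By Lemma \ref{lem:stable}, formula \eqref{eq:regret} is valid for $p_v$. The regret averaged over $v$ is therefore at least
\[
(1-o(1))\sum_{i=1}^k\Big(\frac T{2X_i}+\frac{\lambda_i^2X_i}8-\frac{\lambda_i^2\pi^2}{8h^2}\Big)-o(Th^2)
\ge\sqrt T\sum_{i=1}^k\Big(\frac{\lambda_i}2-\frac{\lambda_i^2\pi^2}{8\Xi^2}\Big)-o(\sqrt T).
\]
The error terms do not depend on the algorithm. Let $T\to\infty$ and then $\Xi\to\infty$.
\end{proof}

\begin{cor}\label{cor:exact}
\begin{enumerate}
\item[(a)] We have
\[
\lim_{\tau\to0}\liminf_{T\to\infty}\frac{\mathfrak R_T(\tau)}{\sqrt T}=\lim_{\tau\to0}\limsup_{T\to\infty}\frac{\mathfrak R_T(\tau)}{\sqrt T}=\frac{d_*}2 .
\]
For a cost-based instance, $\mathfrak R_T(\tau)=(k/2+o(1))\sqrt T$ for every small fixed $\tau$.
\item[(b)] Fix an algorithm for each horizon. For all $g$ in a dense $G_\delta$ subset of $\cG_\tau$ in the $C^3$ norm,
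\[
\limsup_{T\to\infty}Reg_T(p^g)/\sqrt T\ge d_*(p^g)/2 .
\]
\end{enumerate}
\end{cor}

\begin{proof}
By the Arzel\`a--Ascoli theorem, the closure $\cP$ of $\{p^g:g\in\cG_\tau\}$ is compact in $C^2$. Theorem \ref{thm:main}, applied for each $\delta$, gives $\limsup_T\mathfrak R_T(\tau)/\sqrt T\le\frac12\sup_{\cP}d_*$. By Lemma \ref{lem:stable}, the supremum tends to $d_*(p)$ as $\tau\to0$, and it equals $k$ in the cost-based case. Together with Theorem \ref{thm:lower}, this proves (a).

For (b), let $O_n$ be the set of $g$ such that $Reg_T(p^g)>(d_*(p^g)/2-1/n)\sqrt T$ for some $T\ge n$. It is open, because $d_*$ and each $Reg_T$ are continuous in $g$. It is dense, by Theorem \ref{thm:lower} applied at $p^g$ for $g$ of norm less than $\tau$. Since $\cG_\tau$ is complete, Baire's theorem shows that $\bigcap_nO_n$ is dense.
\end{proof}

In particular, the dependence on both $d$ and $T$ in Theorem \ref{thm:main}(a) is optimal for cost-based instances on every convex body, since an interior minimizer gives $d_*=d$. The example \eqref{eq:example} shows that some dependence on $\Lambda$ is necessary when cycles are allowed.

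\section{Conclusion}

For the instances considered by \citet{Kum}, we reduced the leading term of the regret to $58\,d\sqrt T$. We extended the $\sqrt T$ rate to preferences with cycles, and we identified the optimal constant $d_*/2$ at regular winners. Three questions remain. We do not know the exact constant at a winner that is not regular. For such winners, our upper bound is quadratic in $\Lambda$, whereas our lower bounds are only linear in it. Finally, it would be useful to have an efficient algorithm with the same leading term and a moderate additive term.

\appendix
\section{Appendix: Technical Proofs}

We begin with four elementary facts.

First, for any $c\in\R^d$, with $x=a-c$ and $y=b-c$, expanding the definition of $m_\theta$ gives
\begin{equation}\label{eq:expand}
m_\theta(a,b)=\ip{V_\theta(c)}{x-y}+\tfrac12x^\top\hat Hx-\tfrac12y^\top\hat Hy+x^\top\hat Sy .
\end{equation}
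By skew-symmetry, the second-order Taylor polynomial of $p$ at $(c,c)$, for $c\in\cA$, has the same form with $V(c)$, $H(c)$ and $S(c)$.

Second, with $x=a-a^*$ and $y=b-a^*$, integrating the mixed derivative gives
\begin{equation}\label{eq:rect}
p(a,b)=p(a,a^*)-p(b,a^*)+x^\top\bar Sy,\qquad \bar S:=\int_0^1\!\!\int_0^1\nabla_{12}p(a^*+sx,a^*+ty)\,ds\,dt .
\end{equation}

Third, let $F:\cA\to\R^d$ be Lipschitz with $\ip{F(a)-F(b)}{a-b}\ge\frac\alpha2\|a-b\|^2$. For small $t>0$, the map $a\mapsto\mathrm{Proj}_{\cA}(a-tF(a))$ is a contraction. Hence there is a unique $a_F$ with $-F(a_F)\in\cN(a_F)$. Adding the two normal cone inequalities shows that
\begin{equation}\label{eq:vi}
\|a_F-a\|\le\tfrac2\alpha\|F(a)-v\|\qquad\text{whenever }-v\in\cN(a).
\end{equation}

Fourth, let $Y$ have independent $\pm1$ entries, put $\xi:=Y-\E Y$, and let $\Pi$ be a fixed orthogonal projection of rank at most $d$. For an independent standard Gaussian vector $g$, Hoeffding's lemma gives
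\[
\E e^{\|\Pi\xi\|^2/4}=\E e^{\ip{\Pi g}\xi/\sqrt2}\le\E e^{\|\Pi g\|^2/4}\le2^{d/2}.
\]
Therefore
\begin{equation}\label{eq:conc}
\Pr(\|\Pi\xi\|^2>x)\le2^{d/2}e^{-x/4}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:stage1}]
Let $\Omega$ be the event that every average in Stage 1 is within $\rho^8$ of its conditional mean. There are at most $T$ averages. By Hoeffding's inequality, each fails with probability at most $2e^{-n\rho^{16}/2}\le2T^{-3}$. Thus $\Pr(\Omega)\ge1-1/T$.

With $t=\rho^4$, Taylor's formula shows that the mean of the $i$-th average in $G(x)$ is within $Kt^2$ of $2tr_\circ V_i(x)$. On $\Omega$, every call therefore satisfies $\|G(x)-V(x)\|\le K\rho^4$.

For all $a$, we have $\|I-\rho J(a)\|^2\le1-2\rho\alpha+4\rho^2\beta^2\le1-\rho\alpha$. Hence $x\mapsto\mathrm{Proj}_{\cA}(x-\rho V(x))$ is $(1-\rho\alpha/2)$-Lipschitz, and it fixes $a^*$. Each step of Stage 1 adds an error of at most $K\rho^5$, so
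\[
\|\hat a-a^*\|\le Re^{-\alpha/(2\rho)}+\frac{2K\rho^5}{\rho\alpha}\le K\rho^4 .
\]
Each column of $\hat J$ is within $K\rho^3$ of the corresponding difference quotient of $V$. That quotient averages $J(\cdot)e_i$ over points within $K\rho$ of $a^*$. This gives $\|\hat J-J(a^*)\|\le K\epsilon_\rho$. Since $\theta^*=V(a^*)+\hat J(\hat a-a^*)$, we also get $\|\hat\theta-\theta^*\|\le K\rho^4$.

Finally, $\Lambda$ is the maximum of $x^\top Jy/\sqrt{(x^\top Hx)(y^\top Hy)}$ over unit vectors, with $J$ and $H$ evaluated at $a^*$, and likewise for $\hat\Lambda$. Hence $|\hat\Lambda-\Lambda|\le K\epsilon_\rho$. The last assertions follow from the choice of $K_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:relative}]
Put $x=a-a^*$, $y=b-a^*$ and $|x|^2:=x^\top\hat Hx$. By \eqref{eq:expand} and $-V(a^*)\in\cN(a^*)$, every $a\in\cA$ satisfies
\begin{equation}\label{eq:growth}
\Delta(a)=\ip{V(a^*)}x+\tfrac12|x|^2\ge\tfrac12|x|^2\ge\tfrac\alpha4\|x\|^2 .
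\end{equation}
On $\cU$ we have $\|x\|\le2\rho$, so $\Delta\le K\rho\le\frac12$. For $\|x\|,\|y\|\le K\rho$, Taylor's formula at $(a^*,a^*)$ and Lemma \ref{lem:stage1} give
\begin{equation}\label{eq:taylor}
|p(a,b)-m_{\theta^*}(a,b)|\le K\epsilon_\rho(\|x\|^2+\|y\|^2).
\end{equation}
Since $1/\eta\le K$, this and \eqref{eq:growth} prove \eqref{eq:rel1}.

Next, let $a\in\cU$ and let $b$ maximize $p(a,\cdot)$ over all of $\cA$. By \eqref{eq:rect} and Assumption \ref{a3},
\[
0\le p(a,b)-p(a,a^*)\le-\tfrac\alpha2\|y\|^2+\beta\|x\|\|y\|,
\]
so $\|y\|\le2\beta\|x\|/\alpha$. Then \eqref{eq:taylor} and \eqref{eq:growth} yield $\cL(a)\le\cL_{\theta^*}(a)+\eta\Delta(a)$. By definition $\Delta\le\cL_{\theta^*}$, which proves the first two inequalities in \eqref{eq:rel2}.

For the third, note that $\hat H^{-1/2}\hat S\hat H^{-1/2}$ is skew-symmetric and so has norm $\sqrt{\hat\Lambda^2-1}$. For every $b\in\cA$,
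\begin{align*}
m_{\theta^*}(a,b)=\Delta(a)-\Delta(b)+x^\top\hat Sy
&\le\Delta(a)-\tfrac12|y|^2+\sqrt{\hat\Lambda^2-1}\,|x||y|\\
&\le\Delta(a)+\tfrac12(\hat\Lambda^2-1)|x|^2\le\hat\Lambda^2\Delta(a).\qedhere
\end{align*}
\end{proof}

In the next two proofs, we let the phases continue beyond round $T$ if necessary. This can only increase the regret. The pairs of a phase are fixed when it begins, so its outcomes are conditionally independent.

\begin{proof}[Proof of Lemma \ref{lem:elim}]
Call $\cE_j$ {\it valid} if $a^*\in\cE_j$ and $\Delta\le\varepsilon_j$ on $\cE_j$. The first set $\cE_\ell$ is valid because $\varepsilon_\ell>\frac12$. We show that if $\cE_j$ is valid, then $\cE_{j-1}$ is valid with conditional probability at least $1-4^{-j}$.

Phase $j$ has at most $N_j+2d^2\le1.01N_j$ rounds. Let $Z$ be the matrix with rows $(a_t-a_t')^\top$, and let $\Pi$ be the projection onto its column space. Since $m_\theta(a,b)-m_{\theta^*}(a,b)=\ip{\theta-\theta^*}{a-b}$, least squares gives
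\[
Z(\theta_j-\theta^*)=\Pi(\xi+\zeta).
\]
Here $\xi$ is the centered noise, and $|\zeta_t|\le2\eta\varepsilon_j$ by \eqref{eq:rel1}. By \eqref{eq:conc}, we have $\|\Pi\xi\|^2\le8dj$ except with probability $2^{d/2}e^{-2dj}\le4^{-j}$. In that case, since $Z^\top Z\succeq N_j\Sigma$, every $z\in\cE_j-\cE_j$ satisfies
\[
|\ip z{\theta_j-\theta^*}|\le\sqrt{d/N_j}\,\Big(\sqrt{8dj}+2\eta\varepsilon_j\sqrt{1.01N_j}\Big)\le\frac{\varepsilon_j}5+3\eta\sqrt d\,\varepsilon_j\le\frac{\varepsilon_j}4 .
\]
Then $m_{\theta_j}(a^*,b)\le-\Delta(b)+\varepsilon_j/4\le\varepsilon_j/4$ for all $b\in\cE_j$, so $a^*$ survives. Every survivor $a$ satisfies $\Delta(a)\le m_{\theta_j}(a,a^*)+\varepsilon_j/4\le\varepsilon_{j-1}$. Thus $\cE_{j-1}$ is valid.

By \eqref{eq:rel2}, a round played in a valid $\cE_j$ costs at most $(1+\eta)\hat\Lambda^2\varepsilon_j$. The sets are nested. If phase $j$ is the first to produce an invalid set, the same bound therefore holds in all later rounds. The expected regret is at most $(1+\eta)\hat\Lambda^2$ times
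\[
\sum_{j\ge1}1.01N_j\varepsilon_j+\sum_{j\ge1}4^{-j}T\varepsilon_j+T\varepsilon_0=\frac{404d^2}{\varepsilon_0}+2T\varepsilon_0\le57d\sqrt T .
\]
Since $\hat\Lambda\le1.005\Lambda$ and $\eta\le2^{-12}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:center}]
Put $z^*:=z_{\theta^*}$ and $q(z):=\frac12\|z-z^*\|^2$. Combining Definition \ref{df:chart} with Lemma \ref{lem:relative} gives
\begin{equation}\label{eq:true}
\begin{split}
\left|p(\Gamma(z),\Gamma(z'))-\ip{\tfrac{z+z'}2-z^*}{Q(z-z')}\right|&\le3\eta\,(q(z)+q(z')),\\
\cL(\Gamma(z))&\le(1+3\eta)\,q(z).
\end{split}
\end{equation}
If $k=0$ the regret is zero, so assume $k\ge1$. Then $\mu\ge1$. Since $r_1<\rho^2$, we have $\ell\ge2$ and $\sum_{j\le\ell}r_j<2r_\ell<4\rho^2$. All points used are thus in the domain of $\Gamma$.

Suppose that $\|c_j-z^*\|\le r_j$, as is the case for $j=\ell$. We have
\begin{equation}\label{eq:para}
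q(c_j+r_je_i)+q(c_j-r_je_i)=\|c_j-z^*\|^2+r_j^2\le2r_j^2 .
\end{equation}
By \eqref{eq:true}, the mean of $\bar Y_i$ is within $6\eta r_j^2$ of $2r_j\ip{c_j-z^*}{o_i}/\mu_i$. The ball $\B(c_j,r_j)$ contains $z^*$, so projecting onto it does not increase the distance to $z^*$. Writing $\bar\xi_i$ for the centered averages, we obtain
\begin{equation}\label{eq:error}
\|c_{j-1}-z^*\|^2\le\sum_{i=1}^k\Big(\zeta_i+\frac{\mu_i\bar\xi_i}{2r_j}\Big)^2,\qquad |\zeta_i|\le3\eta\mu_ir_j,
\end{equation}
where the $\zeta_i$ are determined before the phase.

{\it Failures.} Call a phase $j\ge2$ successful if $\|c_{j-1}-z^*\|\le\delta r_{j-1}=\delta r_j/2$. Suppose that all earlier phases were successful. Since $\mu_i\le\kappa\delta$, we have $\|\zeta\|\le3\eta\kappa\delta\sqrt d\,r_j\le\delta r_j/4$ and
\[
\sum_i\frac{\mu_i^2\bar\xi_i^2}{4r_j^2}\le\frac{\kappa\delta}{4B_j}\sum_in_{ji}\bar\xi_i^2 .
\]
The last sum is $\|\Pi\xi\|^2$ for a projection of rank $k$. The phase succeeds if this sum is at most $\delta r_j^2B_j/(4\kappa)$. Using $\delta\ge1/\kappa$, we have
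\[
\frac{\delta r_j^2B_j}{4\kappa}=\frac{\delta^22^jM}{16\kappa}\ge8y_j,\qquad y_j:=2^{j+5}d\kappa^2 .
\]
By \eqref{eq:conc}, the phase fails with probability at most $2^{d/2}e^{-2y_j}\le e^{-y_j}\le6y_j^{-3}$.

After a first failure in phase $j$, all later points are within $\|c_j-z^*\|+\sum_{i\le j}r_i\le3r_j$ of $z^*$. By \eqref{eq:true}, each later round costs at most $5r_j^2$. The expected cost of failures is thus at most
\[
\sum_{j\ge2}5Tr_j^2\cdot6y_j^{-3}=\frac{15\sqrt T}{16\,d^2\kappa}\sum_{j\ge2}2^{-j}\le\delta\,\frac\mu2\sqrt T .
\]

{\it Phases begun before any failure.} By \eqref{eq:true} and \eqref{eq:para}, a round of phase $j$ costs at most $(1+3\eta)r_j^2$. A round of phase $1$ costs at most $(1+3\eta)(1+\delta^2)r_1^2/2$. Rounding up the $n_{ji}$ adds at most $2d\sum_{j\le\ell}r_j^2\le1$. Since $\sum_{j\ge2}B_j\le\delta\sqrt T/2$, these phases cost at most
\[
(1+3\eta)\Big(\delta+\frac{1+\delta^2}2\Big)\frac\mu2\sqrt T+1 .
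\]

{\it The remaining rounds.} Condition on the history before phase $1$, and suppose that no phase has failed. Since $\E\bar\xi_i=0$ and $\E\bar\xi_i^2\le1/n_{1i}$, inequality \eqref{eq:error} gives
\[
\E\|c_0-z^*\|^2\le\sum_i\Big(9\eta^2\mu_i^2r_1^2+\frac{\mu_i}{4B_1}\Big)\le\frac\mu{2\sqrt T}\Big(1+\frac{18\kappa\delta}M\Big)\le\frac\mu{2\sqrt T}\Big(1+\frac\delta{100}\Big).
\]
The remaining rounds cost at most $(1+3\eta)T/2$ times this quantity.

Adding the three contributions and using $3\eta\le\delta/1000$, the expected regret is at most
\[
\Big[\delta+(1+3\eta)\Big(1+\delta+\frac{\delta^2}2+\frac\delta{200}\Big)\Big]\frac\mu2\sqrt T+1\le(1+3\delta)\frac\mu2\sqrt T+1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
By compactness, $\beta$ and $\omega$ can be bounded uniformly on $\cP$, with $\omega(t)\to0$. Suppose that the lemma is false. Then there are $\rho_n\to0$, margins $p_n\to p$ in $\cP$, and outputs of Stage 1 that satisfy the bounds of Lemma \ref{lem:stage1} for $p_n$ but admit no chart of price at most $\bar d$.

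Let $a^*,V,\Lambda,\cM,\gamma,A$ refer to the limit $p$, and let $a_n^*$ be the winner of $p_n$. We omit the index $n$ from $\rho$, from $\theta^*$ and from the quantities computed by the algorithm. We construct a chart of price $d_*(p)\le\bar d$ for large $n$. All estimates are uniform in $\theta\in\Theta$.

Since $p_n(a_n^*,a^*)\le0$, Assumption \ref{a3} gives $\frac\alpha2\|a_n^*-a^*\|^2\le\|p_n-p\|_\infty\to0$. By Lemma \ref{lem:stage1}, the polynomials $m_\theta$ converge to the second-order Taylor polynomial of $p$ at $(a^*,a^*)$. Also $\hat\Lambda\to\Lambda$, so $\eta$ stays bounded away from zero.

{\it The winners of the models.} Let $a_\theta$ solve $-V_\theta(a_\theta)\in\cN(a_\theta)$. Then $a_{\theta^*}=a_n^*$, and \eqref{eq:vi} gives $\|a_\theta-a_n^*\|=O(\rho^3)$. Moreover, $V_\theta(a_\theta)\to V(a^*)$. By regularity, $a_\theta=\gamma(v_\theta)$ for large $n$, where $v_\theta\to0$ and $\|v_\theta-v_{\theta^*}\|=O(\rho^3)$.

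Put $F(x,y):=m_\theta(\gamma(v_\theta+x),\gamma(v_\theta+y))$. By \eqref{eq:expand} with $c=a_\theta$, we have $F(x,0)\ge0=F(0,0)$. Together with skew-symmetry, this shows that $\nabla F(0,0)=0$. On any ball of radius $O(\rho^2)$, the Hessian of $F$ converges uniformly to that of $p(\gamma(\cdot),\gamma(\cdot))$ at the origin. By \eqref{eq:normal}, on such a ball
\begin{equation}\label{eq:F}
F(x,y)=\ip{A\tfrac{x+y}2}{x-y}+o(1)\,(\|x\|^2+\|y\|^2).
\end{equation}

{\it The chart.} Define
\[
\Gamma(z):=\gamma(v_{\theta^*}+A^{-1}z),\qquad z_\theta:=A(v_\theta-v_{\theta^*}),\qquad Q:=A^{-1}.
\]
The image of $\Gamma$ is within $O(\rho^2)$ of $\hat a$, so it lies in $\cU$. We also have $\|z_\theta\|=O(\rho^3)\le\rho^2$. Since $\Gamma(z)=\gamma(v_\theta+x)$ with $Ax=z-z_\theta$, the expansion \eqref{eq:F} gives \eqref{eq:c1} for large $n$.

To prove \eqref{eq:c2}, put $a=\Gamma(z)$ and let $b$ minimize $m_\theta(\cdot,a)$ over $\cA$, so that $\cL_\theta(a)=m_\theta(a,b)$. From $m_\theta(b,a)\le m_\theta(a_\theta,a)$ and \eqref{eq:expand} we obtain
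\[
\tfrac12(b-a_\theta)^\top\hat H(b-a_\theta)+(b-a_\theta)^\top\hat S(a-a_\theta)\le0 .
\]
Hence $\|b-a_\theta\|=O(\|a-a_\theta\|)$. Furthermore, $-\nabla_1m_\theta(b,a)\in\cN(b)$, and $\nabla_1m_\theta(b,a)\to V(a^*)$. By regularity, $b=\gamma(v_\theta+y)$ with $\|y\|=O(\|x\|)$. The main term of \eqref{eq:F} is
\[
\tfrac12\|x\|^2-\tfrac12\|y\|^2+x^\top S_0y\le\tfrac12\|x\|^2+\tfrac12\|S_0x\|^2=\tfrac12\|Ax\|^2=q(z).
\]
Thus $\cL_\theta(a)=F(x,y)\le(1+o(1))q(z)$, which gives \eqref{eq:c2} for large $n$.

{\it The price.} Since $Q^\top Q=(AA^\top)^{-1}$, the columns of $Q$ are orthogonal and $\mu_i=\lambda_i\ge1$. It remains to check that $\lambda_i\le2\hat\Lambda$. Let $E=D\gamma(0)$. By the chain rule, $S_0=E^\top S(a^*)E$, and $I-E^\top H(a^*)E$ is the Hessian at $0$ of $\ip{V(a^*)}{\gamma(\cdot)}$. This function has a minimum at $0$, so $E^\top H(a^*)E\preceq I$. It follows that
\[
\|S_0\|\le\|H(a^*)^{-1/2}S(a^*)H(a^*)^{-1/2}\|,
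\]
and therefore $\lambda_i\le\Lambda\le2\hat\Lambda$. We have found a chart of price $d_*(p)$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Assumption \ref{a2} persists with $\alpha/2$. Let $\tilde V$ be the field of $\tilde p$, and let $\tilde a$ solve $-\tilde V(\tilde a)\in\cN(\tilde a)$. By \eqref{eq:vi}, $\tilde a\to a^*$ as $\tilde p\to p$.

Choose a ball around $a^*$ on whose intersection with $\cA$ we have $\nabla_{11}p(\cdot,a^*)\succeq\frac34\alpha I$. For $\tilde p$ close to $p$, this ball contains $\tilde a$, and $\nabla_{11}\tilde p(\cdot,\tilde a)\succeq\frac\alpha2I$ there. Taylor's formula and the normal cone condition give $\tilde p(a,\tilde a)\ge\frac\alpha4\|a-\tilde a\|^2$ inside the ball. Outside the ball, the same inequality follows from Assumption \ref{a3} and the uniform convergence of $\tilde p(\cdot,\tilde a)$ to $p(\cdot,a^*)$.

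Since $(\tilde a,-\tilde V(\tilde a))\to(a^*,-V(a^*))$, we have $\tilde a\in\cM$, and Definition \ref{df:reg} holds for $\tilde p$ with the same $\cM$. Finally, $d_*(\tilde p)$ is a continuous function of the Hessian of $\tilde p(\gamma(\cdot),\gamma(\cdot))$ at $(\gamma^{-1}(\tilde a),\gamma^{-1}(\tilde a))$. This Hessian converges to the one in \eqref{eq:normal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:off}]
For small $t\in\R^d$, let $c$ minimize $p(\cdot,a^*)-\ip t{\cdot-a^*}$ over $\cA$. Assumption \ref{a3} gives $\|c-a^*\|\le2\|t\|/\alpha$, and optimality gives $t-\nabla_1p(c,a^*)\in\cN(c)$. By regularity, $c=\gamma(z)$ with $\|z\|=O(\|t\|)$. By \eqref{eq:normal}, the minimum value is $\frac12\|z\|^2-\ip{E^\top t}z+o(\|t\|^2)$. Therefore, uniformly in $a\in\cA$,
\begin{equation}\label{eq:tilt}
p(a,a^*)\ge\ip t{a-a^*}-\tfrac12\|E^\top t\|^2-o(\|t\|^2).
\end{equation}

Now put $x=a-a^*$ and $b=\gamma(y)$. With $\bar S$ as in \eqref{eq:rect}, let
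\[
\zeta:=\bar S(b-a^*)=S(a^*)Ey+o(\|y\|),\qquad t:=W^\top u-(I-EW)^\top\zeta .
\]
Then $\|t\|=O(\|u\|+\|y\|)$. Since $WE=I$, we have $E^\top t=u$ and $\ip tx=\|u\|^2-\ip\zeta x+\ip\zeta{Eu}$. Substituting into \eqref{eq:tilt} and using $S_0=E^\top S(a^*)E$, we obtain
\[
p(a,a^*)+\ip x\zeta\ge\tfrac12\|u\|^2+u^\top S_0y-o(\|u\|^2+\|y\|^2).
\]
By \eqref{eq:rect}, the left side equals $p(a,b)+p(b,a^*)$. By \eqref{eq:normal}, $p(b,a^*)=\frac12\|y\|^2+o(\|y\|^2)$, and the lemma follows.
\end{proof}

\end{document}
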